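# Double-Estimation-Friendly Inference for Measurement Error Models without Sparsity: A Sharp Logarithmic Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for the coefficient of a mismeasured covariate is double-estimation-friendly (DEF) if it works whenever the $X$-model or the $Y$-model is linear in the controls. Existing high-dimensional DEF tests need the correct model to be sparse. We ask what remains of the property when the correct model is dense and the other is arbitrary. For an independent, non-Gaussian error in the $X$-model, we construct a test that has finite-sample level and is consistent under either model, although neither regression function can be estimated. The two models are then far from equally useful. A linear $X$-model gives a polynomial detection rate, typically $n^{-1/2}$. A linear $Y$-model gives $(\log n)^{-1/2}$, and no test does better. For a standard Gaussian design of dimension $p\gg n^2/\log n$, with normal outcome and measurement errors, the exact boundary is $\tau\rho_\eta/\sqrt{\log n}$. Here $\tau^2$ bounds the variance of $Y-X\beta$, and $\rho_\eta$ is the distance, in an explicit non-Euclidean norm, from the origin to the nearest zero of the moment generating function of the $X$-model error.

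## 1 Introduction

Exposures such as diet or lung function are recorded with error, and their effects are often studied after adjustment for many genetic markers. The analyst can model the exposure $X$ or the outcome $Y$ as a linear function of the markers $Z$, and either model may be wrong. Shah and Bühlmann (2023) call a procedure double-estimation-friendly if one correct model is enough. Cui, Guo, Yang and Zhang (2024) brought this idea to measurement error models, building on the corrected score of Li, Li and Ma (2021). They treat two departures separately. Either one model is nonlinear and both linear projections are sparse, or both models are linear and one is dense.

Later work allows one regression function to be arbitrary if the other is sparse (Liu, Wang and Wang, 2023). Sharp rates for general function classes are given by Gu, Yin, Cai and Fan (2026), Gu (2026) and Hu and Simchi-Levi (2026). These results give consistency when at least one regression function can be learned. With Gaussian errors and very large $p$, some such condition is necessary (Cai and Guo, 2017; Bradic, Fan and Zhu, 2022).

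Non-Gaussianity is the classical way around non-identification in measurement error models (Geary, 1942; Reiersøl, 1950), and it also helps against confounding. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) use an independent non-Gaussian exposure error to make the bias a high power of the nuisance estimation error. Their bounds still need that error to be small. Lewbel, Schennach and Zhang (2020) and Reizinger et al. (2025) use non-Gaussianity in systems that are linear in independent components.

This article asks whether the DEF property survives when misspecification and non-sparsity occur together. The difficult case is a dense linear $Y$-model with an arbitrary $X$-model. To our knowledge, no uniformly consistent test was known for it when $p$ is of order $n^2$ or larger. We make two contributions.

First, we construct a confidence region that has finite-sample coverage and shrinks under either model. Its radius is polynomially small under a linear $X$-model and of order $(\log n)^{-1/2}$ under a linear $Y$-model. It needs no sparsity and no knowledge of the measurement error variance. It applies to Gaussian designs of any dimension, and to a class of non-Gaussian designs with $\log p=o(n/\log^2n)$.

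Second, we show that the asymmetry is intrinsic. For a standard Gaussian design with $p\gg n$, the optimal detection rate under the $Y$-model is $\min\{\sqrt p/n,(\log n)^{-1/2}\}$. In the logarithmic regime we find the exact constant for every bounded law of the exposure error. It does not depend on the measurement error variance.

Section 2 constructs the test and studies its power. Section 3 determines the detection boundary, and Section 4 discusses limitations. All proofs are in the Appendix.

We write $L=\log n$, $M_\xi(z)=\mathbb Ee^{z\xi}$ for $z\in\mathbb C$, $\varphi$ for the standard normal density, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and $d^2t$ for area measure on $\mathbb C$. Positive constants $c,C$ may change from line to line. Limits are uniform over the distributions that satisfy the stated conditions with fixed constants and a fixed law of the exposure error.

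## 2 Test Statistics Construction

We observe $n$ independent copies of $(Z,W,Y)$, where $Z\in\mathbb R^p$ and

$$
Y=X\beta+g(Z)+\varepsilon,\qquad X=f(Z)+\eta,\qquad W=X+U. \tag{1}
$$

The variables $Z,\eta,U,\varepsilon$ are mutually independent with mean zero. Independence of $\eta$ and $Z$, also used by Jin et al. (2025), is stronger than the mean independence in Cui et al. (2024). We test $H_0:\beta=\beta^*$ when one of the following holds, without knowing which:

- **(a)** $g(Z)=Z^\top\gamma$, and $f$ is an unknown function;
- **(b)** $f(Z)=Z^\top\theta$, and $g$ is an unknown function.

Neither $\gamma$ nor $\theta$ is assumed sparse.

To measure non-Gaussianity, define

$$
\|x+iy\|_*=\begin{cases}\sqrt{x^2+y^2},&|x|\le|y|,\\ (|x|+|y|)/\sqrt2,&|x|>|y|,\end{cases}
\qquad
\rho_\xi=\inf\{\|z\|_*:M_\xi(z)=0\}. \tag{2}
$$

The unit ball of this norm is the convex hull of the unit disc and the points $\pm\sqrt2$. By Hadamard's factorization theorem, $\rho_\xi<\infty$ for every sub-Gaussian $\xi$ that is neither normal nor constant. For example, $\rho_\xi=\pi/2$ for a random sign and $\rho_\xi=\pi$ for the uniform law on $[-1,1]$.

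Fix known constants $K,\rho$ and put $\mathcal D=\{z:\|z\|_*\le\rho\}$. We use two conditions.

- **(A1)** $|\beta|\le K$, $M_\eta(x)\le e^{K^2x^2/2}$ for real $x$, and $\rho_\eta\le\rho$.
- **(A2)** The $\psi_2$-norms of $f(Z),g(Z),U,\varepsilon$ are at most $K_1$, and $|M_U(z)|\ge1/K_1$ on $\mathcal D$.

Condition (A1) gives coverage, and (A2) is used only for power. The last part of (A2) keeps $U$ from being mistaken for $\eta$. It holds for normal $U$ and, with a suitable $K_1$, for any fixed law with $\rho_U>\rho$.

For a candidate slope $b$, let $\Delta=\beta-b$ and

$$
\psi_i(b,z,t)=\exp\{zW_i+t(Y_i-bW_i)\},\qquad z,t\in\mathbb C.
$$

By independence, its mean is

$$
\Psi(b,z,t)=M_\eta(z+\Delta t)\,M_U(z-bt)\,M_\varepsilon(t)\,\mathbb Ee^{(z+\Delta t)f(Z)+tg(Z)}. \tag{3}
$$

If $b=\beta$ and $M_\eta(z)=0$, this vanishes for every $t$, whatever $f$ and $g$ are. We therefore define

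$$
T(b)=\inf_{z\in\mathcal D}\int_{\mathbb C}\frac{|\sum_i\psi_i(b,z,t)|^2}{\sum_i|\psi_i(b,z,t)|^2}\,\frac{d^2t}{\pi(1+|t|^2)^2},
\qquad
C_\alpha=\{b\in[-K,K]:T(b)\le e^{8K^2\rho^2}/\alpha\}. \tag{4}
$$

The test rejects when $\beta^*\notin C_\alpha$.

**Theorem 1.** *Under (A1), $P(\beta\in C_\alpha)\ge1-\alpha$ for every $n$.*

The two models supply power at different values of $t$. Under (b) with a Gaussian design, the last factor of (3) has no zero near $t=0$, so small $t$ suffices. Under (a) that factor can vanish near $t=0$ and imitate $\eta$. We then use the distant point $t_z=-z/\Delta$, at which

$$
\psi_i(b,z,t_z)=\exp\{t_z(Y_i-\beta W_i)\} \tag{5}
$$

and $f$ has dropped out.

**Remark 1.** Using a zero of $M_\eta$ to produce an instrument is not claimed as new. It is an infinite-order analogue of the moments of Jin et al. (2025), and we recall it from an unrefereed manuscript on "contour instruments" that we cannot cite precisely. The new ingredient is the use of the whole line in $t$, and of (5) in particular.

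### 2.1 Gaussian Design Setting

Let $r(C)=\sup_{b\in C}|b-\beta|$, with $r(\emptyset)=0$. Every null value farther than $r(C_\alpha)$ from $\beta$ is rejected. Let $m$ be the largest multiplicity of a zero of $M_\eta$ in $\mathcal D$.

**Theorem 2.** *Suppose (A1)–(A2) hold and $Z$ is normal, with any dimension and covariance.*

1. *Under (a), if $U$ and $\varepsilon$ are normal and $\operatorname{Var}(Y-\beta W)\le\tau^2$, then for every $\epsilon>0$,*
$$P\{r(C_\alpha)\le(1+\epsilon)\tau\rho/\sqrt L\}\to1.$$
2. *Under (b), $r(C_\alpha)=O_P\{(\alpha n)^{-1/(2m)}\}$. Here $\alpha$ may depend on $n$.*

For two-point and uniform errors $m=1$, and part 2 gives the root-$n$ rate that cumulant methods lead one to expect. The point of the theorem is that the same region also shrinks under (a).

### 2.2 Non-Gaussian Design Setting

For a general design, a few large coefficients can make $Z^\top\gamma$ far from normal. We remove them with the Lasso. On an independent sample of size $n$, compute

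$$
\hat\theta_W\in\arg\min_\theta\Big\{\frac1{2n}\sum_i(W_i-Z_i^\top\theta)^2+\lambda\|\theta\|_1\Big\},\qquad \lambda=\{\log(np)/n\}^{1/4},
$$

and compute $\hat\theta_Y$ likewise from $Y$. Then form (4) from $W_i-Z_i^\top\hat\theta_W$ and $Y_i-Z_i^\top\hat\theta_Y$. With $\Sigma=\mathbb EZZ^\top$, we assume:

- **(C1)** $\max_j\Sigma_{jj}\le1$. For every $v\in\mathbb R^p$, $\mathbb Ee^{v^\top Z}\le e^{K_1v^\top\Sigma v}$, and
$$|\mathbb Ee^{tv^\top Z}|\ge e^{-K_1|t|^2v^\top\Sigma v}\quad\text{for all }t\in\mathbb C\text{ with }|t|\,\|\Sigma v\|_\infty\le1/K_1.$$
- **(C2)** $\log p=o(n/L^2)$.

Condition (C1) says that a linear combination nearly uncorrelated with every covariate behaves like a normal variable. Besides normal designs, it covers two useful classes:

- independent sub-Gaussian blocks of bounded size, with covariance eigenvalues bounded below;
- $Z=A\zeta$, where $\zeta$ has independent standardized sub-Gaussian entries and the rows of $A^{-1}$ have bounded $\ell_1$-norm.

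In both classes, $v^\top Z$ is a sum of independent centered terms with standard deviations $\sigma_j\le C\|\Sigma v\|_\infty$ and $\psi_2$-norms at most $C\sigma_j$. In the stated range of $t$, each term has moment generating function within $C\sigma_j^2|t|^2\le1/2$ of one. Multiplying these bounds gives (C1).

**Theorem 3.** *Suppose (A1)–(A2) and (C1)–(C2) hold. The adjusted region has coverage at least $1-\alpha$. Under (a), $P\{r(C_\alpha)\le C/\sqrt L\}\to1$. Under (b), $r(C_\alpha)=O_P(n^{-1/(2m)})$.*

Here $U$ and $\varepsilon$ need not be normal, and neither Lasso estimator need be consistent. As in the sparsity-adaptive procedure of Cui et al. (2024), what matters is that the gradient of the loss is small.

## 3 Detection Boundary

The constant in Theorem 2 includes the measurement error term $\beta^2\sigma_U^2$. If $U\sim N(0,\sigma_U^2)$ with known variance, and $X$ is bounded under (a), this term can be removed. Let $H_j(w)=\mathbb E(w+i\sigma_UN)^j$ with $N\sim N(0,1)$, so that $\mathbb E\{H_j(W)\mid X\}=X^j$ (Stefanski, 1989). Put

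$$
k=\lceil4L/\log L\rceil,\quad R_n=\sqrt{L\log L},\quad \Lambda_n=e^{L/\sqrt{\log L}},\quad h(s,w)=\sum_{j=0}^k\frac{s^jH_j(w)}{j!}.
$$

As in Cai and Low (2011), truncating the series trades a small bias for a large saving in variance. Define

$$
\widetilde T(b)=\inf_{z\in\mathcal D}\sup_{|t|\le R_n}\frac{|\sum_ih(z-bt,W_i)e^{tY_i}|}{(\sum_i|e^{tY_i}|^2)^{1/2}},\qquad
\widetilde C=\{b\in[-K,K]:\widetilde T(b)\le\Lambda_n\}.
$$

Using the unadjusted regions (4), set $C^\dagger_\alpha=C_\alpha$ if $C_{1/L}$ has diameter at most $1/L$, and $C_\alpha^\dagger=\widetilde C$ otherwise.

**Theorem 4.** *Suppose (A1)–(A2) hold, $Z$ is normal and $U\sim N(0,\sigma_U^2)$. Suppose that either (b) holds, or (a) holds with $|X|\le K_1$, normal $\varepsilon$ and $\operatorname{Var}(Y-\beta X)\le\tau^2$. Then $P(\beta\in C_\alpha^\dagger)\ge1-\alpha-o(1)$. In the first case $P(C^\dagger_\alpha=C_\alpha)\to1$. In the second case, for every $\epsilon>0$,*
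$$P\{r(C^\dagger_\alpha)\le(1+\epsilon)\tau\rho/\sqrt L\}\to1.$$

The matching lower bound holds even for a test that is told that (a) is correct and is given all three error laws.

**Theorem 5.** *Let $Z\sim N(0,I_p)$. Fix the laws of $U$, $\varepsilon$ and $\eta$, with $\eta$ nonconstant and $|\eta|\le B$. Let $\mathcal P(b)$ be the class of distributions in (a) with $\beta=b$, $|f|\le3B$ and $\|\gamma\|_2\le\kappa$. If*

$$
p/n\to\infty,\qquad \Delta_nn/\sqrt p\to0,\qquad \limsup_n|\Delta_n|\sqrt L<\kappa\rho_\eta,
$$

*then every sequence of tests $\phi_n$ satisfies*

$$
\inf_{\mathcal P(\beta^*+\Delta_n)}\mathbb E\phi_n\le\sup_{\mathcal P(\beta^*)}\mathbb E\phi_n+o(1).
$$

To combine the bounds, take $Z$ and $\eta$ as in Theorem 5 and $U\sim N(0,\sigma_U^2)$ with known variance. Let $\mathcal A(b)$ consist of the distributions in (a) with $\beta=b$, $|f|\le3B$, normal $\varepsilon$ and $\|\gamma\|_2^2+\sigma_\varepsilon^2\le\tau^2$. Let $\mathcal B(b)$ consist of those in (b) with $\beta=b$ that satisfy (A2).

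A DEF test is one with asymptotic level $\alpha$ on $\mathcal A(\beta^*)\cup\mathcal B(\beta^*)$. Call $\Delta_n\to0$ *detectable* if some DEF test has power tending to one uniformly on $\mathcal A(\beta^*+\Delta_n)$. Call it *undetectable* if every DEF test has minimum power at most $\alpha+o(1)$ there.

**Corollary 1.**

1. *If $pL/n^2\to\infty$, then $\Delta_n=a/\sqrt{\log n}$ is detectable for $|a|>\tau\rho_\eta$ and undetectable for $|a|<\tau\rho_\eta$.*
2. *If $p/n\to\infty$ and $p=O(n^2/L)$, then $\Delta_n$ is detectable when $|\Delta_n|n/\sqrt p\to\infty$ and undetectable when $\Delta_nn/\sqrt p\to0$.*

Thus under the $Y$-model, root-$n$ power is lost as soon as $p\gg n$. Non-Gaussianity begins to improve the rate only when $p$ exceeds $n^2/\log n$.

The logarithm comes from Cramér's theorem that a normal law has only normal components. A second slope at distance $\Delta$ would make $\Delta\eta$ a component of the normal variable $Y-\beta X$, which is impossible. However, Cramér's theorem is only logarithmically stable (Sapogov's bound, shown to be sharp by Maloshevskii, 1968). Our proofs give the exact exponent in Hellinger distance $d_H$ for a small component of prescribed shape.

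**Corollary 2.** *For bounded nonconstant $\xi$, with the infimum over all $V$ independent of $\xi$,*

$$
\lim_{\delta\downarrow0}\ \delta^2\log\inf_V d_H^2\{V+\delta\xi,\ N(0,1)\}=-\rho_\xi^2.
$$

**Remark 2.** By (5), the numerator of our statistic at $t_z$ is the partition function of the random energy model at a complex temperature. The unit ball of (2) is the phase in which that function concentrates around its mean (Derrida, 1991; Kabluchko and Klimovsky, 2014). Lemma 2 below is a uniform version of this known fact. Theorem 5 shows that the same region limits every test.

## 4 Discussion

Without sparsity, one correct model still gives consistent inference if the exposure error is independent and non-Gaussian. The symmetry between the two models, familiar from the sparse theory, is lost.

The results have several limitations. The critical value in (4) is conservative, and we have not studied numerical performance. The least favorable $f$ in Theorem 5 is rough, so smoothness might improve the rate. We have not shown that $n^{-1/(2m)}$ is optimal for $m>1$. Finally, the exact constant refers to a bound on $\|\gamma\|_2^2+\sigma_\varepsilon^2$. If $\sigma_\varepsilon$ is known and $\|\gamma\|_2\le\kappa$, our results place the constant between $\kappa\rho_\eta$ and $(\kappa^2+\sigma_\varepsilon^2)^{1/2}\rho_\eta$, and its value is open.

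## Appendix

"With high probability" means with probability tending to one. If $A$ is an entire function, scalar or vector valued, then $\|A\|$ and $\|A\|^2$ are at most their averages over any disc centered at the point of evaluation. We call this the mean value inequality. In particular, let $A$ be scalar and $D(t)^2=\sum_i|c_ie^{tv_i}|^2$, with $c_i\ne0$ and real $|v_i|\le L$. Since $D(t)\le eD(t_0)$ for $|t-t_0|\le1/L$,

$$
\frac{|A(t_0)|^2}{D(t_0)^2}\le\frac{e^2L^2}{\pi}\int_{|t-t_0|\le1/L}\frac{|A(t)|^2}{D(t)^2}\,d^2t. \tag{6}
$$

### Proof of Theorem 1

**Lemma 1.** *Let $\xi_i$ be independent copies of a sub-Gaussian $\xi$, let $M_\xi(z)=0$ and $x=\operatorname{Re}z$. For nonzero constants $c_i\in\mathbb C$,*

$$
\mathbb E\frac{|\sum_ic_ie^{z\xi_i}|^2}{\sum_i|c_ie^{z\xi_i}|^2}\le M_\xi(2x)M_\xi(-2x).
$$

*Proof.* Normalize so that $\sum|c_i|^2=1$. By Jensen's inequality, the reciprocal of the denominator is at most $\sum_l|c_l|^2e^{-2x\xi_l}$. The expectation is therefore at most

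$$
\sum_{i,j,l}c_i\bar c_j|c_l|^2\,\mathbb Ee^{z\xi_i+\bar z\xi_j-2x\xi_l}.
$$

If $i\ne j$, one of $i,j$ differs from $l$, and the term vanishes because $M_\xi(z)=M_\xi(\bar z)=0$. If $i=j$, the expectation is $1$ for $l=i$ and $M_\xi(2x)M_\xi(-2x)\ge1$ otherwise. ∎

Take a zero $z_0\in\mathcal D$ of $M_\eta$. Then $\psi_i(\beta,z_0,t)=c_ie^{z_0\eta_i}$, where $c_i$ depends only on $t$ and $(Z_i,U_i,\varepsilon_i)$. Apply Lemma 1 conditionally and use $(\operatorname{Re}z_0)^2\le2\rho^2$. The weight in (4) integrates to one, so $\mathbb ET(\beta)\le e^{8K^2\rho^2}$. Markov's inequality finishes the proof. ∎

### Proof of Theorem 2

**Lemma 2.** *Let $N_i$ be independent $N(0,1)$ variables and $0<a<1$. There is $c>0$ such that, with high probability,*

$$
\inf_{\|u\|_*\le a}\frac{|\sum_ie^{\sqrt LuN_i}|}{(\sum_i|e^{\sqrt LuN_i}|^2)^{1/2}}\ge n^c.
$$

*Proof.* For $u=x+iy$, minimizing at $r=\min(2,1+|y|/|x|)$, or letting $r\downarrow1$ if $y=0$, gives

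$$
\|u\|_*^2=\inf_{1<r\le2}\Big\{\frac{rx^2}2+\frac{ry^2}{2(r-1)}\Big\}.
$$

Hence, if $\|u\|_*<1$, some $r\in(1,2]$ makes

$$
g_r(u)=1-\frac1r-\frac{(r-1)x^2}2-\frac{y^2}2
$$

positive. By compactness, there are $c>0$ and finitely many discs covering $\{\|u\|_*\le a\}$ such that, on each disc with its radius doubled, a single $r$ gives $g_r\ge2c$.

Put $a_i(u)=n^{-1-u^2/2}e^{\sqrt LuN_i}$. Then $\mathbb E\sum a_i=1$ and $(\sum\mathbb E|a_i|^r)^{1/r}=n^{-g_r(u)}$. The von Bahr–Esseen inequality states that $\mathbb E|\sum V_i|^r\le2\sum\mathbb E|V_i|^r$ for independent centered real $V_i$ and $1\le r\le2$. Applying it to real and imaginary parts, and using $\|\cdot\|_2\le\|\cdot\|_r$, we get

$$
\mathbb E\Big\{\Big|\sum a_i(u)-1\Big|+\Big(\sum|a_i(u)|^2\Big)^{1/2}\Big\}\le Cn^{-2c}
$$

on each doubled disc. By the mean value inequality, the same bound holds for the expected supremum over each original disc. Markov's inequality proves the lemma. ∎

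**Lemma 3.** *Suppose $W$ and $Y$ have bounded $\psi_2$-norms. For $R\ge1$, with suprema over $|b|\le K$, $z\in\mathcal D$ and $|t|\le2R$,*

$$
\mathbb E\sup\Big|\frac1n\sum\psi_i-\Psi\Big|^2\le\frac{e^{CR^2}}n,\qquad \mathbb E\sup\frac1n\sum|\psi_i|^2\le e^{CR^2}.
$$

*Proof.* We have $\psi_i=e^{sW_i+tY_i}$ with $|s|,|t|\le CR$, and $\mathbb Ee^{CR(|W|+|Y|)}\le e^{C'R^2}$. This gives the second bound, and the first at each fixed $(s,t)$. The mean value inequality in $s$ and $t$ bounds the supremum by an integral over a polydisc of volume $O(R^4)$. ∎

*Part 1.* Write $Y_i-\beta W_i=\tau_0N_i$ with $\tau_0\le\tau$, and let $|\Delta|>(1+\epsilon)\tau\rho/\sqrt L$. By (5), for every $z\in\mathcal D$ we have $\psi_i(b,z,t_z)=e^{\sqrt LuN_i}$ with $\|u\|_*\le1/(1+\epsilon)$.

With high probability, the event of Lemma 2 holds and $\max_i\sup_{|b|\le K}|Y_i-bW_i|\le L$. Since $|t_z|\le C\sqrt L$, the weight in (4) is at least $cL^{-2}$ near $t_z$. By (6), $T(b)\ge n^{2c}/(CL^4)$ for all such $b$ simultaneously. This tends to infinity.

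*Part 2.* Write (3) as $M_\eta(z+\Delta t)Q(t)$. Since $f(Z)$ is normal with bounded variance,

$$
|Q(0)|=|M_U(z)M_{f(Z)}(z)|\ge c\qquad(z\in\mathcal D). \tag{7}
$$

Also $|Q|\le C$ on $|t|\le2$. Cauchy's estimate gives a constant $t_0\in(0,1)$ with $|Q|\ge c/2$ on $|t|\le t_0$. By orthogonality of the monomials on a disc,

$$
\int_{|t|\le t_0}|\Psi|^2\,d^2t\ge c\sum_{j=0}^m|M_\eta^{(j)}(z)|^2\Delta^{2j}\ge c\Delta^{2m}.
$$

The last step uses $|\Delta|\le2K$ and the fact that $\sum_{j\le m}|M_\eta^{(j)}|^2$ is continuous and positive on $\mathcal D$. Lemma 3 with $R=1$ and the triangle inequality now give

$$
|\Delta|^m\le O_P(n^{-1/2})\{1+T(b)^{1/2}\},
$$

where the $O_P$ term does not depend on $b$. Part 2 follows. ∎

### Proof of Theorem 3

Condition on the auxiliary sample. The adjusted data follow (1), with $f(Z)$ and $g(Z)$ replaced by

$$
F=f(Z)-Z^\top\hat\theta_W,\qquad G=g(Z)-Z^\top(\hat\theta_Y-\beta\hat\theta_W).
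$$

Coverage follows from Theorem 1.

**Lemma 4.** *With high probability, $\|F\|_{\psi_2}+\|G\|_{\psi_2}\le C$ and $\|\mathbb EZF\|_\infty+\|\mathbb EZG\|_\infty\le C\lambda$.*

*Proof.* By Bernstein's inequality and a union bound, with high probability all sample means of $Z_jZ_l$ and $Z_jW$ are within $C\lambda^2$ of their expectations, and $n^{-1}\sum W_i^2\le C$. Let $\hat\Sigma=n^{-1}\sum Z_iZ_i^\top$. Comparing the Lasso objective with its value at zero gives $\|\hat\theta_W\|_1\le C/\lambda$ and $\hat\theta_W^\top\hat\Sigma\hat\theta_W\le C$. Hence

$$
\hat\theta_W^\top\Sigma\hat\theta_W\le C+C\lambda^2\|\hat\theta_W\|_1^2\le C'.
$$

The optimality conditions bound the sample gradient by $\lambda$, so

$$
\|\mathbb EZ(W-Z^\top\hat\theta_W)\|_\infty\le\lambda+C\lambda^2(1+\|\hat\theta_W\|_1)\le C\lambda.
$$

The same bounds hold for $Y$. The lemma follows by linearity, independence of the errors and (C1). ∎

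Work on this event. Under (b), $F=Z^\top v$ with $v^\top\Sigma v\le C$ and $\|\Sigma v\|_\infty\le C\lambda\to0$. So (C1) gives (7), and the proof of Theorem 2, part 2, applies unchanged.

Under (a), $G=Z^\top v$ with the same bounds on $v$. Let $R=c_0\sqrt L$, where $c_0$ is chosen below and no constant $C$ depends on it. Let $|\Delta|\ge2\sqrt2\rho/R$, so that $|t_z|\le R/2$ for $z\in\mathcal D$. Put

$$
J(t)=M_\eta(z+\Delta t)\,\mathbb Ee^{(z+\Delta t)F+tG}.
$$

We have $\log|J|\le CR^2$ on $|t|\le R$. Since $R\lambda\to0$ by (C2), condition (C1) gives $|J(t_z)|=|M_G(t_z)|\ge e^{-CR^2}$.

Let "av" denote the average over the circle $|t|=R$. The Poisson kernel at $t_z$ is at least $1/3$, and $\log|J|$ is subharmonic. Hence

$$
CR^2-\log|J(t_z)|\ge\tfrac13\operatorname{av}(CR^2-\log|J|),
$$

so $\operatorname{av}\log|J|\ge-5CR^2$. Subharmonicity also gives

$$
\operatorname{av}\log|M_U(z-bt)M_\varepsilon(t)|\ge\log|M_U(z)|\ge-\log K_1.
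$$

Adding these bounds, some $t^*$ on the circle satisfies $|\Psi(b,z,t^*)|\ge e^{-CR^2}$.

By Lemma 3, with high probability $\sup|n^{-1}\sum\psi_i-\Psi|\le e^{CR^2}n^{-1/2}$ and $\sup\sum|\psi_i|^2\le ne^{CR^2}$. For small $c_0$, it follows that $|\sum\psi_i(b,z,t^*)|\ge ne^{-CR^2}/2$. The mean value inequality on the unit disc around $t^*$ yields $T(b)\ge ne^{-C'R^2}\ge\sqrt n$, again for small $c_0$. This holds for all such $b$ simultaneously. ∎

### Proof of Theorem 4

Under (b), Theorem 2 gives $r(C_{1/L})=O_P\{(L/n)^{1/(2m)}\}=o_P(1/L)$. Thus $C_\alpha^\dagger=C_\alpha$ with high probability.

Now assume the second case, and let $|s|\le CR_n$. The Taylor remainder gives

$$
|\mathbb E\{h(s,W)\mid X\}-e^{sX}|\le e^{CR_n}(CR_n/k)^k=n^{-2+o(1)}.
$$

Next, $H_j(X+U)=\sum_l\binom jlX^{j-l}H_l(U)$ and $\mathbb EH_l(U)^2=\sigma_U^{2l}\,l!$. By Minkowski's inequality,

$$
\mathbb E\{|h(s,W)|^2\mid X\}^{1/2}\le e^{K_1|s|}\sum_{l\le k}\frac{(\sigma_U|s|)^l}{\sqrt{l!}}\le e^{CR_n}(k+1)\Big(\frac{CR_n^2}k\Big)^{k/2}.
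$$

The logarithm of the right side is $O(L\log\log L/\log L)$, so the right side is $\Lambda_n^{o(1)}$.

Put $E(s,t)=\sum_i\{h(s,W_i)-e^{sX_i}\}e^{tY_i}$ and $D_Y(t)^2=\sum_i|e^{tY_i}|^2$. Conditionally on all $(X_i,Y_i)$, the two bounds give $\mathbb E|E(s,t)|^2\le\Lambda_n^{o(1)}D_Y(t)^2$. On the event $\max_i|Y_i|\le L$, apply the mean value inequality in $s$, then (6) in $t$, then Markov's inequality. With high probability,

$$
\sup_{|s|\le CR_n,\ |t|\le R_n}|E(s,t)|/D_Y(t)\le\Lambda_n^{1/2}. \tag{8}
$$

Let $S_i=Y_i-\beta X_i$, which is normal with variance at most $\tau^2$. Define $D_S$ in the same way as $D_Y$. For $|t|\le R_n$ we have $|\log(D_S/D_Y)|\le CR_n=o(\log\Lambda_n)$. Up to the error $E$, the sum in the numerator of $\widetilde T(b)$ is

$$
A(t)=\sum_ie^{(z+\Delta t)X_i+tS_i}.
$$

Take $b=\beta$ and a zero $z\in\mathcal D$ of $M_\eta$. Given all $(Z_i,\varepsilon_i)$, the summands are independent and centered, so $\mathbb E|A(t)|^2\le CD_S(t)^2$. By (6), $\sup_{|t|\le R_n}|A|/D_S=O_P(LR_n)$. Together with (8), this gives $P(\beta\in\widetilde C)\to1$.

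If $|\Delta|>(1+\epsilon)\tau\rho/\sqrt L$, then $|t_z|\le R_n$ for large $n$, and $A(t_z)=\sum_ie^{t_zS_i}$. Lemma 2 and (8) give $\widetilde T(b)\ge n^{c-o(1)}>\Lambda_n$ for all such $b$, with high probability. This is the required bound on $r(\widetilde C)$.

Finally, $C_{1/L}$ contains $C_\alpha$ for large $n$, and it contains $\beta$ with high probability. On that event, $r(C_\alpha)\le1/L$ whenever $C_\alpha$ is selected. The radius bound for $C_\alpha^\dagger$ follows. Its non-coverage probability is at most $P(\beta\notin C_\alpha)+P(\beta\notin\widetilde C)\le\alpha+o(1)$. ∎

### Proof of Theorem 5

The main step is to divide a normal law approximately by the law of $\delta\xi$, while keeping the quotient positive.

**Lemma 5.** *Let $\xi$ be bounded and nonconstant, and let $0<\varrho<\rho_\xi$. For all small $\delta>0$ there is a positive probability density $q$ such that*

$$
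\bar q(x):=\mathbb Eq(x-\delta\xi)=\{1+\omega(x)\}\varphi(x),\qquad \|\omega\|_\infty\le\tfrac12,\qquad \int\omega^2\varphi\le e^{-\varrho^2/\delta^2}.
$$

*If $\xi$ is symmetric, $q$ can be taken even.*

*Proof.* Write $M=M_\xi$ and suppose $|\xi|\le B_0$. Fix $\varrho<\varrho_1<\rho_\xi$ and $A=2\rho_\xi+1$. Choose $A_1>A$ and $A_2>(A^2+\rho_\xi^2)^{1/2}$ so that $M$ has no zero on the boundary of the rectangle $|\operatorname{Re}u|\le A_1$, $|\operatorname{Im}u|\le A_2$. Let $z_j=a_j+ic_j$ be the finitely many distinct zeros inside. Each $c_j\ne0$, because $M>0$ on $\mathbb R$.

*Step 1: construction.* Maximizing a concave quadratic shows that

$$
\sup_{|y-a_j|<|c_j|}\Big\{\frac{y^2}2+c_j^2-(y-a_j)^2\Big\}=\|z_j\|_*^2. \tag{9}
$$

Choose $y_j$ in this interval at which the expression exceeds $\varrho_1^2$. Let $B_j$ be the closed disc of radius $\epsilon$ around $z_j$. Let $I_j$ be the closed interval between $a_j$ and $y_j$, enlarged by $\epsilon$ at both ends. For small $\epsilon$, the discs are disjoint, lie inside the rectangle and miss the real axis, and every $u\in B_j$ satisfies

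$$
\operatorname{Re}\{(u-y)^2\}\le-\epsilon\quad\text{for }y\in I_j, \tag{10}
$$

$$
y^2/2-\operatorname{Re}\{(u-y)^2\}\ge\varrho_1^2\quad\text{for }|y-y_j|\le\epsilon. \tag{11}
$$

From now on $y=\delta x$. Define

$$
\mathcal K(u,x)=\frac{e^{(u^2/2-uy)/\delta^2}}{2\pi i\delta}=\frac{\varphi(x)}{\sqrt{2\pi}\,i\delta}\,e^{(u-y)^2/(2\delta^2)}.
$$

Then $\mathcal K(u,x-\delta\xi)=e^{u\xi}\mathcal K(u,x)$. Let $\Gamma$ run from $-iA_2$ to $iA_2$ along the left half of the boundary of the rectangle. With circles oriented counterclockwise, put

$$
r_j(x)=\oint_{\partial B_j}\frac{\mathcal K(u,x)}{M(u)}\,du,\qquad
q_0(x)=\int_\Gamma\frac{\mathcal K(u,x)}{M(u)}\,du+\sum_j\mathbf 1\{y>y_j\}\,r_j(x).
$$

*Step 2: positivity.* For $|y|\le A$, let $\Gamma_y$ follow the segments joining $-iA_2$, $y-iA_2$, $y+iA_2$ and $iA_2$, with a detour along $\partial B_j$ wherever it meets $B_j$. By Cauchy's theorem, the integral of $\mathcal K/M$ over $\Gamma_y$ equals its integral over $\Gamma$ plus the $r_j$ of the zeros to the left of $\Gamma_y$. If $y\notin I_j$, then $z_j$ lies to the left exactly when $y>y_j$. So $q_0(x)$ differs from the integral over $\Gamma_y$ only by terms $\pm r_j(x)$ with $y\in I_j$.

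By (10), these terms and the detours contribute $O(\delta^{-1}e^{-\epsilon/(2\delta^2)})\varphi(x)$. The horizontal segments contribute $O(\delta^{-1}e^{-\rho_\xi^2/(2\delta^2)})\varphi(x)$. On the remaining vertical part, substituting $u=y+i\delta v$ gives

$$
\varphi(x)\int\frac{\varphi(v)}{M(y+i\delta v)}\,dv.
$$

The range of integration contains $|v|\le c/\delta$, and $1/M$ is bounded and uniformly continuous on the rectangle outside the open discs. Hence $q_0(x)=\{1+o(1)\}\varphi(x)/M(y)$, uniformly for $|y|\le A$.

Set $q_1=\operatorname{Re}q_0$ for $|y|\le A$ and $q_1=\varphi(x)/M(y)$ otherwise. Then $q_1>0$ for small $\delta$. Since $|(\log M)'|\le B_0$ on $\mathbb R$,

$$
q_1(x-\delta\xi)=\{1+o(1)\}\varphi(x)e^{y\xi}/M(y)
$$

uniformly in $x$ and $\xi$. Thus $\mathbb Eq_1(x-\delta\xi)=\{1+\omega_1(x)\}\varphi(x)$ with $\|\omega_1\|_\infty\to0$.

*Step 3: the error.* Let $|y|\le A-1$ and $B_0\delta^2\le\min(1,\epsilon)$. Then $\mathbb Eq_1(x-\delta\xi)$ is the real part of

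$$
\int_\Gamma\mathcal K(u,x)\,du+\sum_j\mathbb E\big[\mathbf 1\{y-\delta^2\xi>y_j\}\,r_j(x-\delta\xi)\big].
$$

The first integrand is entire. Moving $\Gamma$ to the three straight segments of Step 2 shows that the integral is $\varphi(x)\{1+O(\delta^{-1}e^{-\rho_\xi^2/(2\delta^2)})\}$.

Next, $\mathbb Er_j(x-\delta\xi)=\oint_{\partial B_j}\mathcal K(u,x)\,du=0$. So the $j$th term of the sum vanishes unless $|y-y_j|\le B_0\delta^2$, which confines $x$ to an interval of length $2B_0\delta$. There its modulus is at most $C\max_{u\in B_j}|\mathcal K(u,x)|$. By (11), its squared modulus divided by $\varphi(x)$ is at most $C\delta^{-2}e^{-\varrho_1^2/\delta^2}$.

The region $|y|>A-1$ has normal probability at most $2e^{-2\rho_\xi^2/\delta^2}$, and $|\omega_1|\le1$ there. Altogether,

$$
\int\omega_1^2\varphi\le C\delta^{-2}e^{-\varrho_1^2/\delta^2}.
$$

Since $\int q_1=1+\int\omega_1\varphi$, the density $q=q_1/\int q_1$ has the stated properties for small $\delta$. If $\xi$ is symmetric, replace $q(x)$ by $\{q(x)+q(-x)\}/2$. This increases neither norm of $\omega$. ∎

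*Proof of Theorem 5.* Call the two slopes $\beta_0<\beta_1$. Choose $\kappa_0<\kappa$ and $\varrho<\rho_\eta$ so that $\delta=(\beta_1-\beta_0)/\kappa_0$ satisfies $ne^{-\varrho^2/\delta^2}\to0$.

Let $\nu$ be the law of $\xi=\eta-\eta'$, where $\eta'$ is an independent copy of $\eta$. It is symmetric, and $\rho_\xi=\rho_\eta$ because $M_\xi(z)=M_\eta(z)M_\eta(-z)$. Take the even density $q$ of Lemma 5 and put $\chi^2=\int\omega^2\varphi$, so that $n\chi^2\to0$. Let $Q(x,\cdot)$ be the quantile function of the probability measure

$$
\nu_x(d\xi)=q(x-\delta\xi)\,\nu(d\xi)/\bar q(x).
$$

*Step 1: two priors.* Let $d=p-1$, and write $Z=(Z^{(1)},Z^-)$ with $Z^-\in\mathbb R^d$. Draw $\zeta\sim N(0,I_d/d)$, and set $\gamma=\kappa_0(0,\zeta)$ and $G=\zeta^\top Z^-$.

To randomize $f$, we use a fine partition as in Robins and Ritov (1997). Split the range of $Z^{(1)}$ into $n^3$ cells of equal probability. For each cell $l$, independently draw a copy $\eta'_l$ of $\eta$ and a uniform variable $V_l$. For $a\in\{0,1\}$, prior $a$ sets $\beta=\beta_a$ and

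$$
f(Z)=(-1)^aQ(G,V_l)-\eta'_l\qquad\text{when }Z^{(1)}\text{ is in cell }l.
$$

Then $|f|\le3B$, and $\|\gamma\|_2\le\kappa$ with high probability. It suffices to show that the total variation distance between the two mixtures tends to zero.

The design has the same law under both mixtures. Condition on it, and let $\Omega_{ij}=(Z_i^-)^\top Z_j^-/d$. Then $\mathbf G=(G_1,\dots,G_n)\sim N(0,\Omega)$. Since $d/n\to\infty$, with high probability $\|\Omega-I\|_{\rm op}\le1/2$. Also, with high probability the observations occupy distinct cells. Assume both events.

*Step 2: a common representation.* For each observation, define a triple $(\xi_0,\xi_1,N)$ as follows.

- Under prior 0, let $\xi_0=\eta-\eta'_l$, $\xi_1=Q(G,V_l)$ and $N=G-\delta\xi_1$.
- Under prior 1, let $\xi_1=\eta-\eta'_l$, $\xi_0=-Q(G,V_l)$ and $N=G+\delta\xi_0$.

In both cases,

$$
X=\xi_0+\xi_1,\qquad Y=\beta_0\xi_0+\beta_1\xi_1+\kappa_0N+\varepsilon.
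$$

So it is enough to compare the laws $P_0,P_1$ of the $n$ triples. Put $G_i^0=N_i+\delta\xi_{1i}$ and $G_i^1=N_i-\delta\xi_{0i}=G_i^0-\delta X_i$. With respect to $(\nu\otimes\nu\otimes\text{Lebesgue})^{\otimes n}$, the density of $P_a$ is

$$
\varphi_\Omega(\mathbf G^a)\prod_i\frac{q(N_i)}{\bar q(G_i^a)},
$$

where $\varphi_\Omega$ is the $N(0,\Omega)$ density. With $\Xi=\Omega^{-1}-I$,

$$
\log\frac{dP_0}{dP_1}=-\delta(\mathbf G^0)^\top\Xi\mathbf X+\frac{\delta^2}2\mathbf X^\top\Xi\mathbf X+\sum_i\ell_i,\qquad
\ell_i=\log\frac{1+\omega(G_i^1)}{1+\omega(G_i^0)}. \tag{12}
$$

We bound the $P_0$-mean of each term using $D_1=\sum_i|\Omega_{ii}-1|$ and $D_2=\|\Omega-I\|_F^2$.

*Step 3: the quadratic terms.* Under $P_0$ we have $\mathbf G^0=\mathbf G$. Given $\mathbf G$, the $X_j$ are independent and bounded, with means $\mu(G_j)$, where $\mu(x)=\int\xi\,\nu_x(d\xi)$ is bounded and odd. Since $\mathbb E(G_i\mid G_j)=\Omega_{ij}G_j/\Omega_{jj}$ and $\Xi\Omega=I-\Omega$,

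$$
|\mathbb E\,\mathbf G^\top\Xi\mathbf X|=\Big|\sum_j\frac{1-\Omega_{jj}}{\Omega_{jj}}\,\mathbb E\{G_j\mu(G_j)\}\Big|\le CD_1.
$$

Gebelein's inequality states that functions of two jointly normal variables have absolute correlation at most that of the variables. Since $\mathbb E\mu(G_j)=0$, it gives $|\mathbb EX_iX_j|\le C|\Omega_{ij}|$ for $i\ne j$. Moreover $\|\Xi\|_F^2\le4D_2$, and the identity

$$
\Xi=(I-\Omega)+(I-\Omega)\Omega^{-1}(I-\Omega)
$$

gives $\sum_j|\Xi_{jj}|\le D_1+2D_2$. By Cauchy–Schwarz, $|\mathbb E\,\mathbf X^\top\Xi\mathbf X|\le C(D_1+D_2)$.

*Step 4: the remaining terms.* Under $\Pi=\nu\otimes\nu\otimes q$, both $G^0$ and $G^1$ have density $\bar q$. Hence $d\Pi_a=d\Pi/\{1+\omega(G^a)\}$ defines two probability measures, and $\ell=\log(d\Pi_0/d\Pi_1)$. Because $|\omega|\le1/2$,

$$
\int\ell^2\,d\Pi_0\le C\chi^2,\qquad
\int\ell\,d\Pi_0\le\int\Big(\frac{d\Pi_0}{d\Pi_1}-1\Big)^2d\Pi_1\le C\chi^2.
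$$

Under $P_0$, the $i$th triple has density $\varphi_v(G^0)/\varphi(G^0)$ with respect to $\Pi_0$, where $v=\Omega_{ii}$ and $\varphi_v$ is the $N(0,v)$ density. Its $\Pi_0$-variance is $\{1-(v-1)^2\}^{-1/2}-1\le C(v-1)^2$. Cauchy–Schwarz gives $\mathbb E\ell_i\le C\chi^2+C\chi|\Omega_{ii}-1|$.

Combining these bounds in (12),

$$
\mathrm{KL}(P_0\|P_1)\le C\{(\delta+\chi)D_1+\delta^2D_2+n\chi^2\}.
$$

Over the design, $\mathbb ED_1\le n\sqrt{2/d}$ and $\mathbb ED_2=n(n+1)/d$. The right side tends to zero in mean, because $\delta n/\sqrt d$, $n\chi^2$ and $n/d$ all tend to zero. Pinsker's inequality completes the proof. ∎

### Proof of Corollary 1

Undetectability in both parts follows from Theorem 5, with $\kappa<\tau$ close to $\tau$ and $\varepsilon\sim N(0,\tau^2-\kappa^2)$. Detectability in part 1 follows from Theorem 4 with $\rho=\rho_\eta$ and large $K,K_1$.

For detectability in part 2, put $\theta_W=\mathbb EZW$ and $\theta_Y=\mathbb EZY$. Their norms are bounded by Bessel's inequality. Under (a) or (b), direct calculation gives the moment condition of Cui et al. (2024) in the form

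$$
\mathbb EWY-\theta_W^\top\theta_Y=\beta\,(\mathbb EW^2-\|\theta_W\|_2^2-\sigma_U^2).
$$

The bracket is at least $\operatorname{Var}(\eta)$. As in Dicker (2014), estimate $\theta_W^\top\theta_Y$ by $\{n(n-1)\}^{-1}\sum_{i\ne j}W_iY_jZ_i^\top Z_j$. By Hoeffding's decomposition and Cauchy–Schwarz, its variance is at most

$$
\frac Cn\{\mathbb E(WZ^\top\theta_Y)^2+\mathbb E(YZ^\top\theta_W)^2\}+\frac C{n^2}\mathbb E(W_1Y_2Z_1^\top Z_2)^2\le C\Big(\frac1n+\frac p{n^2}\Big).
$$

Estimate $\|\theta_W\|_2^2$ in the same way and the other moments by sample means. The resulting ratio $\check\beta$ satisfies $\check\beta-\beta=O_P(\sqrt p/n)$ under either model. Reject when $|\check\beta-\beta^*|$ exceeds a large multiple of $\sqrt p/n$. ∎

### Proof of Corollary 2

The squared Hellinger distance is at most the chi-square divergence, so Lemma 5 shows that the upper limit is at most $-\rho_\xi^2$.

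Conversely, suppose that $d_H^2\le e^{-\varrho^2/\delta^2}$ for some $\varrho>\rho_\xi$ and suitable $V$, along a sequence $\delta\downarrow0$. Take $\rho_\xi<\varrho'<\varrho$ and $n=\lceil e^{\varrho'^2/\delta^2}\rceil$. Then $nd_H^2\to0$, so samples $S_1,\dots,S_n$ from the two laws are asymptotically indistinguishable.

Let $z_0$ be a zero of $M_\xi$ with $\|z_0\|_*=\rho_\xi$, and consider

$$
\Big|\sum_ie^{z_0S_i/\delta}\Big|^2\Big/\sum_i\big|e^{z_0S_i/\delta}\big|^2.
$$

Under the law of $V+\delta\xi$, this ratio has bounded mean by Lemma 1. Under $N(0,1)$ it diverges by Lemma 2, since $\|z_0/(\delta\sqrt L)\|_*\le\rho_\xi/\varrho'<1$. This is a contradiction. ∎
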